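# Optimal-Time Lagrangean Decomposition for Uncorrelated Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann, Buchheim and Ilyina minimize $c^\top x+\sqrt{a^\top x}$ over $\{0,1\}^n$ in time $O(n\log n)$, once in every step of a subgradient method. We give a deterministic $O(n)$ algorithm for arbitrary real costs, provided that the ratios of the variances are polynomially bounded and rounding to $O(\log n)$-bit integers is allowed. Under the same conditions, we solve the *entire* Lagrangean dual exactly in expected time $O(n)$ when its linear subproblem has a fixed number of constraints besides the variable bounds. Both results extend, in expected time, to sums of a fixed number of axis-parallel ellipsoids whose variance profiles lie on a fixed number of rays. For this we give a randomized linear-time algorithm for minimizing submodular arrays of any fixed dimension. Without rounding or bounds on the variances, we obtain expected time $O(n\log n)$ for this class and for sums of two arbitrary axis-parallel ellipsoids, and prove a matching lower bound.

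## 1 Introduction

In robust combinatorial optimization, a binary solution $x$ is judged by its largest cost $f(x)$ over an uncertainty set $\mathcal U$. Baumann, Buchheim and Ilyina [4] derive lower bounds for such problems by Lagrangean decomposition. If a polytope $P$ contains all feasible solutions, then every $\lambda\in\mathbb R^n$ gives the bound

$$LD(\lambda)=\min_{x\in\{0,1\}^n}\big(f(x)-\lambda^\top x\big)+\min_{y\in P}\lambda^\top y .\tag{1}$$

We ask how fast one can solve the first minimization in (1), and how fast one can find the best $\lambda$.

Our set $\mathcal U$ is a Minkowski sum of $k$ axis-parallel, possibly degenerate ellipsoids. We identify binary vectors with subsets of $E=\{1,\dots,n\}$ and write $c(S)=\sum_{i\in S}c_i$. Then

$$f(S)=c(S)+\sum_{j=1}^k\sqrt{o_j+a_j(S)},\qquad c\in\mathbb R^n,\ a_j\in\mathbb R^n_{\ge0}.\tag{2}$$

The offsets $o_j\ge0$ account for variables fixed to one. We consider two problems:

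- The *unconstrained problem* is to minimize (2) over all $S\subseteq E$.
- The *dual with $d$ constraints* is to compute $\max_\lambda LD(\lambda)$ and a maximizer, for a nonempty polytope $P=\{y\in[0,1]^n: Wy\le v\}$ with $W\in\mathbb R^{d\times n}$.

The *profile* of variable $i$ is the vector $(a_{1i},\dots,a_{ki})$. An instance *has $q$ rays* if its profiles lie on at most $q$ rays from the origin. Every instance with $k=1$ has one ray. The *spread* is
$$Z=\max_j\,(o_j+a_j(E))\,/\,\min\{a_{ji}:a_{ji}>0\}.$$
Neither parameter depends on $c$, which matters because the multipliers change $c$ arbitrarily.

**Single Ellipsoid Case** For $k=1$, the unconstrained problem is solved in time $O(n\log n)$ by sorting, as shown in [4, Theorem 3] and by Shen, Coullard and Daskin [17]. For word-sized rational data, integer sorting [14] lowers this to expected time $O(n\sqrt{\log\log n})$. The dual is approached in [4] by subgradient steps. For fixed $d$, parametric search [11] offers an exact alternative, at the price of further logarithmic factors.

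**Multiple Ellipsoid Case** Shu, Teo and Shen [18] solve the unconstrained problem with two concave terms in time $O(n^2\log n)$. For fixed $k$, geometric enumeration takes time $n^{O(k)}$ [15, 16]. Algorithms for decomposable submodular functions, such as [3], have bounds that depend on the numerical precision and are superlinear in the support size of a term. For instances with $q\ge2$ rays, one can combine sorting with the array search of Aggarwal and Park [2] to obtain time $O(n\log n+n\log^{q-2}n)$.

**Our Contribution** Let $k$, $q$ and $d$ be fixed. We prove the following.

1. For instances with $q$ rays and spread $n^{O(1)}$, both the unconstrained problem and the dual can be solved in expected time $O(n)$, if rounding is allowed. For a single ellipsoid, the algorithm for the unconstrained problem is deterministic (Theorem 3).
2. For arbitrary spread and without rounding, both problems can be solved in expected time $O(n\log n)$ if the instance has $q$ rays (Theorem 3), or if $k=2$ and the profiles are arbitrary (Theorem 4).
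3. Without rounding, expected time $\Omega(n\log n)$ is necessary, even for one ellipsoid with unit variances (Theorem 5).

The main tool for several rays is a randomized linear-time search in submodular arrays (Theorem 2). It removes the factor $\log^{q-2}n$ from the bound of [2] for these arrays.

Section 2 reduces the dual to the unconstrained problem, treats the two classes of instances, and proves the lower bound. Section 3 describes applications.

## 2 A Fast Lagrangean Decomposition Approach

We work on a real RAM with arithmetic operations, square roots and comparisons. Rounding is used only where stated, and only on numbers bounded by $n^{O(1)}$. Our randomized algorithms always return a correct answer.

A *subinstance* $I$ is the family of sets obtained by fixing some variables. We store it as the list of its free variables, together with the sums of the data of the variables fixed to one. Up to a constant, its objective has the form (2), with no more rays and no larger spread than before. In an unconstrained problem, variables with zero profile are decided by the sign of their cost, so we assume that there are none.

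### 2.1 General Case of Linear Side Constraints

We first show that the dual is hardly more expensive than one of its subproblems. For a subinstance $I$ and $\mu\in\mathbb R^d$, let
$$\Phi_I(\mu)=\min_{S\in I}\ f(S)+\mu^\top(W\mathbf 1_S-v).$$
We write $\Phi$ when no variable is fixed.

**Lemma 1.** *We have $\max_\lambda LD(\lambda)=\max_{\mu\ge0}\Phi(\mu)\le\max_Sf(S)$. If $\mu$ is optimal, then so is $\lambda=-W^\top\mu$.*

*Proof.* Consider the linear program that minimizes the expectation of $f$ over all distributions on $\{0,1\}^n$ with mean in $P$. It is feasible, and by duality its value is $\max_{\mu\ge0}\Phi(\mu)$. Inserting such a distribution and its mean into (1) shows that every $LD(\lambda)$ is at most this value. Conversely, for $\mu\ge0$ and $y\in P$ we have $-\mu^\top Wy\ge-\mu^\top v$. Hence $LD(-W^\top\mu)\ge\Phi(\mu)$. □

**Lemma 2.** *Fix $k$, $d$ and $r\ge2$. Given a subinstance $I$ with $s$ free variables, one can construct in time $O(s)$ a list of $O(r^{d+k})$ subinstances $I_p\subseteq I$, each with at most $s/r$ free variables, such that $\Phi_I=\min_p\Phi_{I_p}$.*

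*Proof.* Fix $\mu$, and let $S$ attain $\Phi_I(\mu)$. Each radicand takes finitely many values. On these values, its square root has an affine upper bound, of slope $u_j$ say, that is tight at $S$. Minimizing the resulting linear upper bound shows that $\Phi_I(\mu)$ is also attained by choosing exactly the free variables with
$$c_i+(W^\top\mu)_i+\textstyle\sum_ju_ja_{ji}<0.\tag{3}$$

The nonconstant functions in (3) define at most $s$ hyperplanes in the space of pairs $(\mu,u)$. By Chazelle's cutting theorem [8], this space can be divided in time $O(s)$ into $O(r^{d+k})$ possibly unbounded simplices, the interior of each meeting at most $s/r$ of the hyperplanes.

Consider a relatively open face of such a simplex. An affine function with nonconstant sign on this face takes both strict signs there, so it vanishes somewhere in the interior of the simplex. Leave the variables of these at most $s/r$ functions free, and fix the others according to (3). The faces cover the space, so the resulting subinstances have the required property. □

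The next proof follows Chan's technique for implicit linear programs [7].

**Theorem 1.** *Fix $k$ and $d$. Suppose that every subinstance with $s\ge2$ free variables, with arbitrary linear costs, can be minimized in expected time $O(s\log s)$. Then the dual can be solved in expected time $O(n\log n)$. If expected time $O(s)$ suffices whenever $s\ge\sqrt n$, then the dual can be solved in expected time $O(n)$.*

*Proof.* Let $H=\sum_i|c_i|+\sum_j\sqrt{o_j+a_j(E)}$, and define the polyhedra
$$Q_0=\{(\mu,z):\mu\ge0,\ z\le H\},\qquad Q(I)=\{(\mu,z):z\le\Phi_I(\mu)\}.$$
The *optimum* of a family of subinstances is the point of $Q_0\cap\bigcap_IQ(I)$ with largest $z$ and, subject to this, lexicographically smallest $\mu$. It always exists. By Lemma 1, it suffices to find the optimum of the original instance.

The points of $Q_0$ that are strictly better than an optimum form a convex set. By Helly's theorem, every family therefore has a subfamily of at most $d+1$ members with the same optimum.

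This allows us to use Clarkson's reweighting algorithm [10] in its form for LP-type problems [12]. It finds the optimum of $N$ constraints in an expected number of $O(\log N)$ rounds. Each round computes the optimum of at most $6(d+1)^2$ constraints and tests this point against all $N$ constraints. Here a constraint is a polyhedron $Q(I)$, and a test is one unconstrained minimization. The optimum of $6(d+1)^2$ constraints is the worst of the optima of its subfamilies of size at most $d+1$.

Let $U(s)$ be the expected time needed for at most $d+1$ subinstances with at most $s$ free variables each. Let $T(s)\ge s$ bound the time of one test. For $s<r$, we solve a linear program of constant size. Otherwise we split each subinstance by Lemma 2 and run Clarkson's algorithm on the pieces. This gives
$$U(s)\le C\log r\cdot U(s/r)+O(T(s)),$$
where $C$ depends only on $d$ and $k$. Choose $r$ with $C\log r\le\sqrt r$. Then
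$$U(n)=O\Big(\sum_{\ell\ge0:\ r^\ell\le n}r^{\ell/2}\,T(n/r^\ell)\Big)=O(n\log n).$$
The terms with $n/r^\ell<n^{2/3}$ contribute $O(n^{5/6}\log n)$. Under the additional assumption, $T(s)=O(s)$ for $s\ge n^{2/3}$, so the other terms contribute $O(n)$. □

### 2.2 Case of Few Rays

On each ray, an optimal solution will turn out to be a prefix of a sorted list. The difficulty is to choose the lengths of these prefixes simultaneously.

**Searching a Submodular Array**

Let $C_1,\dots,C_e$ be disjoint, nonempty, finite chains with $N$ elements in total, which we call *indices*. A function $G$ on $C_1\times\dots\times C_e\times\{1,\dots,m\}$ is *submodular* if
$$G(\xi)+G(\eta)\ge G(\xi\wedge\eta)+G(\xi\vee\eta)$$
for all $\xi,\eta$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum. We call $G(\cdot,t)$ *layer $t$*.

For $e=1$, all layers can be minimized in linear time by the algorithm of Aggarwal et al. [1]. For general $e$, we adapt Clarkson's idea of collecting one element of the solution per sampling round [10]. The analysis uses a two-sample argument in the style of Chazelle and Friedman [9].

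**Theorem 2.** *Fix $e$, and let $G$ be submodular and evaluable in constant time. Then minimizers of all layers can be found in expected time $O(N+m)$.*

*Proof.* Replace $G(x,t)$ by the vector $(G(x,t),x_1,\dots,x_e)$, ordered lexicographically. This preserves submodularity and makes the values within each layer distinct. Applying submodularity to the minimizers of two layers shows that the minimizers are componentwise nondecreasing in $t$ (cf. [19]). The same holds after deleting indices.

We use induction on $e$, the case $e=0$ being trivial. By the induction hypothesis, a single layer, restricted to any $b$ indices, can be minimized in expected time $O(b)$.

Let $L$ be a large constant. If $m<L$, we treat each layer separately. Otherwise we first solve every $L$-th layer, as described below. Each remaining layer is then minimized on the box between the neighbouring minimizers, using the least or greatest point at the two ends. These boxes form a chain, so this takes expected time $O(L(N+m))$.

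Number the selected layers $1,\dots,m'$, where $m'=\lfloor m/L\rfloor$. We maintain a set $M$ of *marked* indices, initially the two ends of each chain. We perform $e$ rounds of the following steps, with $\varepsilon=1/(2e+2)$.

1. Draw a fresh sample $R$ that contains each index independently with probability $\varepsilon$. Recursively compute the layer minimizers $p_1\le\dots\le p_{m'}$ over the indices in $M\cup R$. Let $p_0$ and $p_{m'+1}$ be the least and the greatest point.
2. For $t=0,\dots,m'$, let $B_t=[p_t,p_{t+1}]$ be the box in the full array. Call $(x,s)$ an *improving pair* of $B_t$ if $x\in B_t$, $s\in\{t,t+1\}$ is a layer, and $G(x,s)<G(p_s,s)$. Its *new* indices are the indices of $x$ that belong to none of $M$, $p_t$, $p_{t+1}$. It has at least one. Construct a maximal family of improving pairs with pairwise disjoint sets of new indices. To do so, repeatedly minimize the two layers on $B_t$, deleting the new indices of each pair found.
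3. Mark the indices of all pairs found and of all points $p_t$.

After the last round, we recursively minimize the $m'$ layers over $M$.

*Correctness.* Let $x$ be the true minimizer of a layer $t^*$, and consider one round. If $x=p_{t^*}$, all its indices become marked. Otherwise put $\Delta(y,s)=G(y,s)-G(p_s,s)$, so that $\Delta(x,t^*)<0$. Let $y_t=(x\vee p_t)\wedge p_{t+1}\in B_t$. Submodularity gives

$$\begin{aligned}
\Delta(x,t^*)&\ge\Delta(x\vee p_{t^*},t^*)+\Delta(x\wedge p_{t^*},t^*),\\
\Delta(x\vee p_s,s)&\ge\Delta(y_s,s)+\Delta(x\vee p_{s+1},s+1)&&(s<m'),\\
\Delta(x\wedge p_s,s)&\ge\Delta(y_{s-1},s)+\Delta(x\wedge p_{s-1},s-1)&&(s>1).
\end{aligned}$$

Since $x\vee p_{m'}=y_{m'}$ and $x\wedge p_1=y_0$, these inequalities combine to
$$0>\sum_{t\ge t^*}\Delta(y_t,t)+\sum_{t<t^*}\Delta(y_t,t+1).$$
So some $y_t$ belongs to an improving pair of $B_t$. By maximality, one of its new indices becomes marked. Every new index of $y_t$ is a previously unmarked index of $x$. Hence all $e$ indices of $x$ are marked after $e$ rounds, and the last call finds $x$.

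*Size of the families.* Fix $M$ at the start of a round. A *state* is a possible value $\sigma$ of the triple $(t,p_t,p_{t+1})$. Let $\nu(\sigma)$ be the largest size of a family as in Step 2. It depends only on $\sigma$ and $M$. Let $A_\sigma(R)$ be the event that the sample $R$ produces $\sigma$, and let $I_\sigma$ be the set of unmarked indices of its two points. Then $|I_\sigma|\le2e$.

Call a set $Y$ of indices *harmless* if $M\cup I_\sigma\cup Y$ contains no point better than $p_t$ in layer $t$ and no point better than $p_{t+1}$ in layer $t+1$, as far as these layers exist. This does not depend on $Y\cap I_\sigma$, so
$$\Pr[A_\sigma(R)]=\varepsilon^{|I_\sigma|}\Pr[R\text{ is harmless}].$$

Write $R=R'\cup R''$, where $R'$ and $R''$ are independent samples of rate $\varepsilon'$ with $2\varepsilon'-\varepsilon'^2=\varepsilon$. Put $\eta=(\varepsilon')^e$. If $R$ is harmless, then so are $R'$ and $R''$. Moreover, $R''$ is harmless with probability at most $(1-\eta)^{\nu(\sigma)}$, because it must fail to contain each of $\nu(\sigma)$ disjoint sets of at most $e$ indices. Using $\varepsilon\le2\varepsilon'$ and $\nu(1-\eta)^\nu\le1/\eta$, we obtain
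$$\nu(\sigma)\Pr[A_\sigma(R)]\le K\Pr[A_\sigma(R')],\qquad K=4^e/\eta.\tag{4}$$

Every sample produces exactly one state with a given $t$. Summing (4) over these states shows that the expected value of $\nu$ for the box $B_t$ is at most $K$. Hence $\mathbb E|M|=O(m')$ in all rounds.

Every sample also produces exactly one state whose box spans a given pair of consecutive indices of a chain. By (4), the expected value of $\nu$ for that box is at most $K$ as well. If $B_t$ spans $b_t$ such pairs and has the value $\nu_t$, then Step 2 spends expected time $O((\nu_t+1)(b_t+1))$ on it. By the two estimates, the expected sum of these terms is $O(N+m')$.

*Running time.* There are $e+1$ recursive calls. Counting indices and layers, each has expected size at most $\varepsilon N+C'm'$, where $C'$ does not depend on $L$. For $L\ge2(e+1)C'$, their expected total size is at most $(N+m)/2$. All other work takes expected time $O(N+m)$, so induction on $m$ completes the proof. □

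**A Linear-Time Algorithm for the Unconstrained Problem**

We now show that exact sorting is unnecessary. Replacing sorting by bucketing is a classical device, see [13]. Here it works because the curvature of the square root keeps chosen and rejected variables apart.

Scale $f$ so that the smallest positive $a_{ji}$ is $1$. All radicands are then at most $Z$. Put $w_i=\sum_ja_{ji}$ and $\rho_i=-c_i/w_i$.

**Lemma 3.** *Let $S$ minimize $f$, and let $i\in S$ and $i'\notin S$ have profiles on the same ray. Then there is a number $\theta\in(0,\tfrac12]$ with*
$$\rho_{i'}\le\theta\qquad\text{and}\qquad\rho_i\ge\theta+\frac1{8Z^{3/2}}.$$

*Proof.* Let $\gamma_j=a_{ji}/w_i=a_{ji'}/w_{i'}$ and $z_j=o_j+a_j(S)$. All sums below run over the $j$ with $\gamma_j>0$. For these we have $1\le a_{ji}\le z_j\le Z$. Put $\theta=\sum_j\gamma_j/(2\sqrt{z_j})$.

Adding $i'$ does not decrease $f$, so
$$-c_{i'}\le\sum_j\big(\sqrt{z_j+a_{ji'}}-\sqrt{z_j}\big)\le w_{i'}\theta.$$
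Removing $i$ does not decrease $f$ either. Since $\sqrt{1-x}\le1-x/2-x^2/8$ on $[0,1]$,
$$-c_i\ge\sum_j\big(\sqrt{z_j}-\sqrt{z_j-a_{ji}}\big)\ge\sum_j\Big(\frac{a_{ji}}{2\sqrt{z_j}}+\frac{a_{ji}^2}{8z_j^{3/2}}\Big)\ge w_i\Big(\theta+\frac1{8Z^{3/2}}\Big).\qquad\square$$

**Theorem 3.** *Fix $k$, $q$ and $d$, and consider instances with $q$ rays.*

*(i) The unconstrained problem and the dual with $d$ constraints can be solved in expected time $O(n\log n)$.*

*(ii) If $Z=n^{O(1)}$ and rounding is allowed, both can be solved in expected time $O(n)$.*

*For $q=1$, and in particular for $k=1$, the algorithms for the unconstrained problem are deterministic.*

*Proof.* Group the variables by their rays, in time $O(n)$. For (i), sort each group by nonincreasing $\rho_i$. For (ii), sort it by the nonincreasing integer keys
$$\kappa_i=\big\lfloor8Z^{3/2}\min\{1,\max\{0,\rho_i\}\}\big\rfloor.$$
Radix sort does this for $s\ge2$ variables in time $O(s(1+\log Z/\log s))$. In case (ii), this is $O(s)$ for all $s\ge\sqrt n$.

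In the situation of Lemma 3 we have both $\rho_i>\rho_{i'}$ and $\kappa_i>\kappa_{i'}$. So in either case, and however ties are broken, every minimizer consists of a prefix of each group.

Let $G(t_1,\dots,t_q)$ be the value of $f$ on the union of the prefixes of lengths $t_1,\dots,t_q$. Using prefix sums, it can be evaluated in constant time. The function $f$ is submodular, because it is a linear function plus concave functions of nonnegative sums. Componentwise minima and maxima of the lengths correspond to intersections and unions of sets, so $G$ is submodular too. Theorem 2 minimizes it in expected linear time. For $q=1$, a single scan suffices.

The statements about the dual follow from Theorem 1. □

### 2.3 Two-Ellipsoid Case

Now let $k=2$, with no condition on the profiles or the spread. We may assume $a_1,a_2\neq0$. For $z>0$ we have $\sqrt z=\min_{u>0}(uz+1/(4u))$, attained at $u=1/(2\sqrt z)$.

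Choose nondegenerate compact intervals $K_1,K_2\subset(0,\infty)$ containing these minimizers for all positive values of the first and second radicand, respectively. They are obtained from the offsets, the smallest positive entries and the sums $a_j(E)$. Put
$$\ell_i(u,\tau)=c_i+a_{1i}u+a_{2i}\tau,\qquad h(u,\tau)=o_1u+o_2\tau+\frac1{4u}+\frac1{4\tau},$$
$$\tilde f(S)=\min_{K_1\times K_2}\Big(h+\sum_{i\in S}\ell_i\Big),\qquad F=h+\sum_{i\in E}\min\{0,\ell_i\}.$$

Then $\tilde f\ge f$, with equality whenever both radicands are positive. The sets with a vanishing radicand form at most two single-ellipsoid instances, which we solve separately. It remains to minimize $\tilde f$. Its minimum equals that of $F$ on $K_1\times K_2$.

The function $F$ is submodular, since $\min\{0,\cdot\}$ is concave and $a_1,a_2\ge0$. Hence the largest minimizer $u(\tau)$ of $F(\cdot,\tau)$ on $K_1$ is nondecreasing in $\tau$. Computing one value $u(\tau)$ requires a single sorting step. We show that polynomially many values can be computed within the same bound. In the rest of this subsection, $n$ is large and $m=\lfloor n^{1/20}\rfloor$.

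**Lemma 4.** *Given at most $m$ values $\tau_1<\tau_2<\cdots$ in $K_2$, all values $u(\tau_t)$ can be computed in expected time $O(n\log n)$.*

*Proof.* We call the $\tau_t$ *rows*. Draw $m^4$ variables independently and uniformly. For each of them with $a_{1i}>0$, cut $K_1$ at the roots of $\ell_i(\cdot,\tau_t)$ for all $t$. This gives $O(m^5)$ closed intervals, which we call *columns*. A variable *crosses* the cell $(t,J)$ if $\ell_i(\cdot,\tau_t)$ takes both strict signs on $J$. Each variable crosses at most one cell in each row.

Let $\omega=\lceil n/m^3\rceil$. If more than $\omega$ variables cross some cell, then the sample has missed $\omega$ consecutive roots in some row. This has probability at most $mn\exp(-m)=o(1)$. We restart if the following classification detects such a cell.

*Classification.* Represent variable $i$ by the point $(a_{1i},c_i)/(a_{1i}+a_{2i})$ in the plane. The sign of $\ell_i(u,\tau)$ is determined by the position of this point relative to a line that depends only on $(u,\tau)$. The endpoints of all cells give $O(m^6)$ lines, whose arrangement has $O(m^{12})$ faces. Point location by slabs [6] assigns all variables to their faces in time $O(m^{18}\log m+n\log m)$.

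In further time $O(m^{18})=o(n)$, we record for each cell the nonempty faces whose variables cross it. We also record the sum of the functions $\ell_i$ that are nonpositive on the cell. Between consecutive roots of crossing variables, $F(\cdot,\tau_t)$ is an affine function plus $1/(4u)$. So if $s$ variables cross $(t,J)$, we can *evaluate* this cell in time $O(1+s\log n)$. By this we mean computing
$$V(t,J)=\min_{u\in J}F(u,\tau_t)$$
and the largest minimizer.

*Search.* In a given row, a column *beats* another if its value is smaller, or if the values are equal and it lies further right. We need the best column of every row. Submodularity of $F$ gives
$$V(t,J)+V(t',J')\le V(t,J')+V(t',J)\qquad(t<t',\ J<J'),$$
as one sees by inserting the minimizers of the two terms on the right. So if $J'$ beats $J<J'$ in some row, it does so in all later rows. If $J$ beats $J'$, it does so in all earlier rows.

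Select the first column, and every other column independently with probability $1/m$. Evaluate the selected columns in all rows. The expected number of crossings involved is $O(n)$. Let $J_t$ be the best selected column of row $t$. Then $J_1\le J_2\le\cdots$.

Call a column *critical* if it beats $J_t$ in some row $t$. For an unselected column $J$, let $t(J)$ be the number of rows with $J_t<J$. Suppose that $J$ beats $J_t$ in a row $t\le t(J)$. Then it also beats $J_{t(J)}$ in row $t$, and hence in row $t(J)$. Symmetrically, if $J$ beats $J_t$ in a row $t>t(J)$, then it beats $J_{t(J)+1}$ in row $t(J)+1$.

Thus we find all critical columns by evaluating the cells $(t(J),J)$ and $(t(J)+1,J)$, as far as they exist. Each of these two sequences of cells is nondecreasing in both $u$ and $\tau$. A variable therefore crosses at most one cell of each sequence, which gives at most $2n$ crossings.

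In each row, the expected number of columns that beat all selected columns is at most $m$. So there are at most $m^2$ critical columns in expectation. Evaluating them in all rows involves at most $m^3\omega=O(n)$ expected crossings, and yields all values $u(\tau_t)$. □

**Theorem 4.** *For $k=2$ and fixed $d$, the unconstrained problem and the dual with $d$ constraints can be solved in expected time $O(n\log n)$.*

*Proof.* By Theorem 1, it suffices to minimize $\tilde f$. We do this recursively, keeping $K_1$ and $K_2$ unchanged and solving instances of bounded size by enumeration. Let
$$D=\lceil nm^{-1/4}\rceil,\qquad\Lambda=\lceil nm^{-1/8}\rceil.$$
Call variable $i$ *flat* if $a_{1i}=0$. Every other variable has the affine *key* $(c_i+a_{2i}\tau)/a_{1i}$, and $\ell_i(u,\tau)<0$ holds exactly if this key is less than $-u$.

*Choice of the rows.* We use the following values, as far as they lie in $K_2$:

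- the two ends of $K_2$;
- every $D$-th of the sorted roots $-c_i/a_{2i}$ of the flat variables;
- for $\lfloor m/2\rfloor$ pairs drawn uniformly from $E\times E$, the value at which the two keys cross, if there is one.

These are at most $m$ rows. Each open interval between consecutive rows contains at most $D$ roots of flat variables. If such an interval contains more than $D^2$ crossings of keys, then the sample has missed $D^2$ consecutive crossings. This has probability at most $n^2\exp(-2\lfloor m/2\rfloor/\sqrt m)=o(1)$.

*Boxes.* Apply Lemma 4. Since $u(\cdot)$ is nondecreasing, $F$ attains its minimum in one of the boxes
$$B_t=[u(\tau_t),u(\tau_{t+1})]\times[\tau_t,\tau_{t+1}].$$
Let $E_t$ be the set of variables for which $\ell_i$ takes both strict signs on $B_t$. The sets $E_t$ are disjoint, and binary search along the corners finds them in time $O(n\log n)$. For the box $B_t$, fix each variable outside $E_t$ to one if $\ell_i\le0$ on $B_t$, and to zero otherwise.

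A *candidate* of $B_t$ extends these fixings by $\{i\in E_t:\ell_i(u,\tau)<0\}$, for some $(u,\tau)\in B_t$ with $\tau_t<\tau<\tau_{t+1}$. Its value under $\tilde f$ is at most $F(u,\tau)$. There are finitely many candidates and $F$ is continuous, so some candidate of some box minimizes $\tilde f$.

*Covering the candidates.* If $|E_t|\le\Lambda$, we create one subinstance with free set $E_t$. Otherwise, sort the non-flat variables of $E_t$ by their keys twice, just above $\tau_t$ and just below $\tau_{t+1}$, breaking ties by index. Let $r_i$ be the rank of $i$ in the first order. Let $\delta_i$ be the number of variables whose position relative to $i$ differs in the two orders. Mergesort computes all these numbers. We restart with new rows if $\sum_i\delta_i>2D^2$, which happens with probability $o(1)$.

Throughout the open interval, the rank of $i$ stays within $r_i\pm\delta_i$, and the non-flat part of a candidate is a prefix of the current order. For $l=0,\dots,\lfloor|E_t|/\Lambda\rfloor$, we create a subinstance that also fixes
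$$x_i=1\ \text{ if }r_i+\delta_i\le l\Lambda,\qquad x_i=0\ \text{ if }r_i-\delta_i>(l+1)\Lambda.$$
It contains all candidates whose prefix length lies in $[l\Lambda,(l+1)\Lambda]$. Apart from variables with $l\Lambda<r_i\le(l+1)\Lambda$, its free variables are

- at most $D$ flat variables,
- at most $2D$ variables with $\delta_i>D$, and
- at most $2D$ variables whose rank is within $D$ of this range.

So each subinstance has at most $\Lambda+5D\le6\Lambda$ free variables. Together, the subinstances of $B_t$ have at most $|E_t|(1+10D/\Lambda)$ free variables. As $l$ increases, each variable is first zero, then free, then one. Binary search and prefix sums therefore construct the subinstances of all boxes in total time $O(n\log n)$. We solve them recursively and return the best solution.

*Running time.* There are $O(m)$ subinstances. Their sizes $n_p$ satisfy $n_p=O(n^{159/160})$ and $\sum_pn_p\le(1+o(1))n$. For large $n$, this gives
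$$\sum_p\big(1+n_p\log(n_p+1)\big)\le\tfrac{199}{200}\,n\log n.$$
The work outside the recursive calls takes expected time $O(n\log n)$, so the claim follows by induction. □

### 2.4 Complexity of the Unconstrained Problem

We finally show that the bounds of Theorems 3(i) and 4 are tight, and that Theorem 3(ii) needs rounding. We use Ben-Or's theorem [5]: an algebraic computation tree, with square roots allowed, that decides a subset of $\mathbb R^n$ with $N$ connected components has depth $\Omega(\log N)-O(n)$.

**Theorem 5.** *Without rounding, every always-correct randomized algorithm that computes a minimizer or the minimum of $c(S)+\sqrt{|S|}$ needs expected time $\Omega(n\log n)$ on some input.*

*Proof.* Put $b=-c$ and $\beta_t=\sqrt t-\sqrt{t-1}$. Let $Y$ be the set of vectors $b$ for which the minimum is zero, $\sum_tb_t=\sqrt n$, and $\sum_tb_t^2=\sum_t\beta_t^2$. One run of the algorithm and $O(n)$ further steps decide membership in $Y$.

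All $n!$ permutations of $\beta$ lie in $Y$. Conversely, let $b\in Y$ be sorted nonincreasingly, and put $D_t=\sum_{i\le t}(\beta_i-b_i)$. Then $D_t\ge0$ and $D_n=0$. Summation by parts gives
$$0=\sum_t(\beta_t^2-b_t^2)=\sum_{t<n}D_t\big((\beta_t+b_t)-(\beta_{t+1}+b_{t+1})\big).$$
Every bracket on the right is positive. Hence all $D_t$ vanish and $b=\beta$. So $Y$ consists of exactly $n!$ points.

Suppose that membership in $Y$ is decided in expected time at most $T$ on every input. By Markov's inequality and averaging, some fixed choice of the random bits accepts at least $n!/2$ points within $2T$ steps. Reject whenever the computation takes longer. This gives a computation tree of depth $O(T)$ for a set with at least $n!/2$ components, so $T=\Omega(n\log n)$. □

For $P=[0,1]^n$, the value of the dual equals the unconstrained minimum by Lemma 1. The lower bound therefore applies to the dual as well.

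## 3 Applications

### 3.1 The Knapsack Problem With Ellipsoidal Uncertainty

Risk-averse capital budgeting, as studied in [4], has one ellipsoid and one budget constraint. Let $P$ be the fractional knapsack polytope. Theorem 3 then computes the best bound (1) exactly, at any node of a branch and bound-tree, in expected time $O(n\log n)$. With rounding and polynomial spread, the expected time is $O(n)$. The same holds for any fixed number of budgets. For a cardinality constraint, $P$ is the convex hull of the feasible set, so nothing is lost in the linear subproblem.

Shortest paths and spanning trees need an unbounded number of constraints, so Theorem 1 does not apply to them. Under the assumptions of Theorem 3(ii), however, the nonlinear subproblem of each subgradient step takes deterministic linear time.

### 3.2 Several Sources of Uncertainty

Suppose that variable $i$ has variance $\sigma_i^2$, and that $k$ sources of risk act on overlapping groups $E_1,\dots,E_k$ with radii $\Omega_1,\dots,\Omega_k$. The objective is
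$$c(S)+\sum_{j=1}^k\Omega_j\Big(\sum_{i\in S\cap E_j}\sigma_i^2\Big)^{1/2}.$$
Variables that belong to the same groups have proportional profiles. There are thus at most $2^k-1$ rays, and Theorem 3 applies for every fixed $k$.

The pricing problem of the location-inventory model in [18] has two terms with unrelated weights. For square-root costs, Theorem 4 improves the bound $O(n^2\log n)$ to expected time $O(n\log n)$.

## 4 Conclusion

Without rounding, we have determined the expected complexity of both the unconstrained problem and the dual with a fixed number of constraints. It is $\Theta(n\log n)$ for one or two ellipsoids, and for a fixed number of ellipsoids with a fixed number of rays. In the case of few rays, rounding gives linear time whenever the spread is polynomial.

The deterministic algorithm for one ellipsoid consists of a radix sort and a scan. The other algorithms have large constants, and we make no claim about their practical speed. We do not know whether $O(n\log n)$ can be achieved for three ellipsoids with arbitrary profiles, or whether linear time is possible without a bound on the spread.

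## Bibliography

[1] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

[2] A. Aggarwal and J. Park. Notes on searching in multidimensional monotone arrays. In *FOCS*, 1988.

[3] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. arXiv:2103.03868, 2021.

[4] F. Baumann, C. Buchheim, and A. Ilyina. A Lagrangean decomposition approach for robust combinatorial optimization. Technical report, TU Dortmund, 2014.

[5] M. Ben-Or. Lower bounds for algebraic computation trees. In *STOC*, 1983.

[6] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars. *Computational Geometry: Algorithms and Applications*. Springer, 3rd edition, 2008.

[7] T. M. Chan. An optimal randomized algorithm for maximum Tukey depth. In *SODA*, 2004.

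[8] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, 9:145–158, 1993.

[9] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10:229–249, 1990.

[10] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[11] E. Cohen and N. Megiddo. Maximizing concave functions in fixed dimension. In *Complexity in Numerical Optimization*. World Scientific, 1993.

[12] B. Gärtner and E. Welzl. Linear programming – randomization and abstract frameworks. In *STACS*, 1996.

[13] T. Gonzalez, S. Sahni, and W. R. Franta. An efficient algorithm for the Kolmogorov–Smirnov and Lilliefors tests. *ACM Transactions on Mathematical Software*, 3:60–64, 1977.

[14] Y. Han and M. Thorup. Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. In *FOCS*, 2002.

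[15] M. Harary. A Courcelle-type metatheorem for rank-bounded unconstrained binary optimization. arXiv:2510.15168, 2025.

[16] S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete & Computational Geometry*, 32:549–566, 2004.

[17] Z.-J. M. Shen, C. Coullard, and M. S. Daskin. A joint location-inventory model. *Transportation Science*, 37:40–55, 2003.

[18] J. Shu, C.-P. Teo, and Z.-J. M. Shen. Stochastic transportation-inventory network design problem. *Operations Research*, 53:48–60, 2005.

[19] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.
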